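# The explicit linear quadratic regulator for almost every plant and set-point

Claude

*Autonomous unpublished manuscript*

*The known piecewise affine solution of the infinite horizon constrained linear quadratic problem requires a target in the interior of the constraints. We replace this requirement by two generic conditions, which allow constraints to stay active forever, and show that neither condition can be omitted.*

**Abstract**

For discrete-time linear systems with polyhedral constraints, we study infinite horizon quadratic regulation to a set-point that may be unreachable. We assume strict complementarity at the optimal steady state, and a rank condition on the unit circle for the constraints active there. We prove that the optimal feedback is then continuous and piecewise affine, jointly in the state and the set-point. It has finitely many pieces on every polytope on which the cost is finite and the steady-state active set is constant. If the origin is interior to the constraints, the assumptions hold for almost every plant and all set-points outside finitely many hyperplanes. The infinite horizon theorem of Bemporad, Morari, Dua and Pistikopoulos is the case of an empty active set. We also prove a converse for generic stable plants of order at least two with input bounds, a positive definite state weight and a generic scalar input weight: the value function is piecewise quadratic near the steady state if and only if strict complementarity holds.

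*Keywords:* Piecewise affine controllers; Linear quadratic regulators; Unreachable set-points; Predictive control

## 1. Introduction

Constrained plants are often asked to do more than their limits allow. The best steady state then lies on the boundary of the constraint set, and the optimal controller must deal with constraints for all time.

Bemporad, Morari, Dua, and Pistikopoulos (2002) proved that the constrained linear quadratic regulator is continuous and piecewise affine. For an infinite horizon, their result holds on polytopes of stabilizable states, provided the target is interior to the constraints. The optimal trajectory then eventually leaves every constraint, so a finite quadratic program determines it (Sznaier & Damborg, 1987; Chmielewski & Manousiouthakis, 1996; Scokaert & Rawlings, 1998). Later work on the explicit solution uses the same mechanism (Grieder, Borrelli, Torrisi, & Morari, 2004; Mönnigmann, 2019).

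Less is known on the boundary. Rao and Rawlings (1999) hold the active constraints as equalities beyond a finite horizon, which is in general suboptimal. Pannocchia, Wright, and Rawlings (2003) approximate the optimum by convergent upper and lower bounds. Rawlings, Bonné, Jørgensen, Venkat, and Jørgensen (2008) keep the unreachable set-point in the cost and prove stability of the resulting predictive controller. Turnpike theorems describe the approach to the steady state (Grüne & Guglielmi, 2018), and in continuous time a finite horizon can be exact when the steady state is reached exactly (Faulwasser & Bonvin, 2017). To our knowledge, no general finite explicit solution was known.

In this paper we obtain one, under strict complementarity and a rank condition on the unit circle (Theorems 1 and 2). State, input and mixed constraints are allowed. The plant may be unstable or non-minimum phase, and the initial state may lie on the boundary of the feasible set. If the origin is interior to the constraints, then for almost every plant the result of Bemporad et al. extends to almost every set-point, on the same polytopes of initial states (Theorem 3).

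Some set-points must be excluded. For generic stable plants of order at least two with input bounds, and weights as in Section 5, strict complementarity is also necessary for a piecewise quadratic value function (Theorem 4). This contrasts with scalar systems under homogeneous constraints, whose optimal law is piecewise linear (Wu, Gao, Li, & Shi, 2019). Infinitely many pieces were recently exhibited for 1-norm costs by Cordiano, He, and De Schutter (2026).

Section 2 formulates the problem, and Section 3 derives the explicit solution. Section 4 shows that its assumptions are generic. Section 5 gives a horizon bound and the converse for stable plants with input bounds. The examples in Section 6 show that the hypotheses cannot be dropped.

## 2. Constrained regulation to an arbitrary set-point

Consider the system and constraints

$$x_{k+1}=Ax_k+Bu_k,\qquad z_k\triangleq(x_k,u_k)\in Z\triangleq\{z:Dz\le d\},\tag{1}$$

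with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. A *trajectory* is a sequence $(z_k)$ that obeys the dynamics. It is *feasible* if it also stays in $Z$. Polytopes are bounded, and "piecewise" always refers to finitely many polyhedral pieces.

Throughout, $0\in Z$, $(A,B)$ is stabilizable, $Q\succeq0$, $R\succ0$, and $(Q^{1/2},A)$ is detectable. Put

$$H=\operatorname{diag}(Q,R),\qquad M(\zeta)=[\,A-\zeta I\ \ B\,].$$

Choose $L_o$ so that $A-L_oQ^{1/2}$ is stable, and write $x_{k+1}=(A-L_oQ^{1/2})x_k+L_oQ^{1/2}x_k+Bu_k$. Young's convolution inequality gives a constant $c_0$ such that

$$|x_L|^2+\sum_{k<L}|z_k|^2\le c_0\Big(|x_0|^2+\sum_{k<L}z_k'Hz_k\Big)\tag{2}$$

for every trajectory and every $L$. Applied to constant trajectories, (2) shows that $H$ is positive definite on the space $\ker M(1)$ of equilibria.

### 2.1. The infinite horizon cost

For a set-point $r\in\mathbb R^{n+m}$, let $\ell(z,r)=\frac12(z-r)'H(z-r)$. The optimal steady state

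$$\bar z=(\bar x,\bar u)=\arg\min\{\ell(z,r):M(1)z=0,\ Dz\le d\}\tag{3}$$

exists and is unique. We minimize the cost in excess of steady operation,

$$V(x,r)=\inf\sum_{k=0}^\infty\big[\ell(z_k,r)-\ell(\bar z,r)\big],\tag{4}$$

over feasible trajectories with $x_0=x$. For $r=0$ this is problem (9) of Bemporad et al. (2002), up to a factor $\frac12$.

Let $\mathcal I$ be the set of constraints active at $\bar z$, and $D_{\mathcal I}$ the corresponding rows of $D$. The Karush–Kuhn–Tucker (KKT) conditions for (3) give

$$H(\bar z-r)+M(1)'\lambda+D_{\mathcal I}'\mu=0,\qquad\mu\ge0.\tag{5}$$

We use the standard rotation of the cost (Gale, 1967; Diehl, Amrit, & Rawlings, 2011). Measure trajectories from $\bar z$, set $\xi=x-\bar x$ and $\tilde d=d-D\bar z$, and call $s_k(z)=-D_{\mathcal I}z_k$ the *slack*. For $\theta=(x,r)$, define

$$\begin{aligned}W(\theta)=\inf_z\ &J_\theta(z)\triangleq\sum_{k=0}^\infty\Big[\tfrac12z_k'Hz_k+\mu's_k(z)\Big]\\ \text{s.t. }&z\text{ is a trajectory},\quad x_0=\xi,\quad Dz_k\le\tilde d.\end{aligned}\tag{6}$$

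Since $\tilde d_{\mathcal I}=0$, every term of $J_\theta$ is nonnegative on the feasible set.

**Lemma 1.** *For every feasible trajectory the series in (4) converges in $(-\infty,+\infty]$. Problems (4) and (6) have the same minimizers up to the shift by $\bar z$, and*

$$V(x,r)=W(\theta)+\lambda'\xi.\tag{7}$$

**Proof.** In shifted variables, (5) shows that the $k$th term of (4) equals the $k$th term of $J_\theta$ minus $\lambda'(x_{k+1}-x_k)$. The first $L$ terms therefore sum to $J^L+\lambda'\xi-\lambda'x_L$, where $J^L$ is the partial sum of $J_\theta$. If $J^L$ is bounded, (2) gives $x_L\to0$. Otherwise $|x_L|=O(1+\sqrt{J^L})$, and the sum tends to $+\infty$. □

### 2.2. Nondegenerate set-points and regular active sets

**Definition 1.** A set-point is *nondegenerate* if (5) holds with all entries of $\mu$ positive. The nondegenerate set-points with active set $\mathcal I$ form the set $\mathcal R_{\mathcal I}$. The set $\mathcal I$ is *regular* if, with the kernel taken over $\mathbb C$,

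$$M(\zeta)\ker D_{\mathcal I}=\mathbb C^n\qquad\text{for all }|\zeta|=1.\tag{8}$$

If the rows of $D_{\mathcal I}$ are independent, (8) says that the Rosenbrock matrix of the system with output $D_{\mathcal I}z$ has full row rank on the unit circle. When $\mathcal I=\emptyset$, nondegeneracy is vacuous and regularity follows from stabilizability.

**Lemma 2.** *(i) The set $\mathcal R_{\mathcal I}$ is convex, and $\bar z$ is an affine function of $r$ on it. If $\mathcal I$ is regular, so are $\lambda$ and $D_{\mathcal I}'\mu$.*

*(ii) There is a finite union of hyperplanes $\mathcal E$ such that every convex set of set-points disjoint from $\mathcal E$ lies in a single $\mathcal R_{\mathcal I}$.*

**Proof.** (i) The tuples $(r,\bar z,\lambda,\mu)$ that satisfy the KKT conditions with active set $\mathcal I$ and $\mu>0$ are described by linear equations and strict linear inequalities. They form a convex set whose projection is $\mathcal R_{\mathcal I}$. A function with a convex graph is affine, so only uniqueness needs checking. The point $\bar z$ is unique. The difference of two values of $\lambda$ is orthogonal to $M(1)\ker D_{\mathcal I}$, and so vanishes under (8). Then (5) determines $D_{\mathcal I}'\mu$.

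(ii) Take any $r$, with active set $\mathcal I$. Since $H$ is positive definite on $\ker M(1)$, there are $v\in\ker M(1)$ and $\nu$ with $Hv=M(1)'\nu+D_{\mathcal I}'\mathbf 1$. For $t>0$, the tuple $(r+tv,\bar z,\lambda+t\nu,\mu+t\mathbf 1)$ shows that $r+tv\in\mathcal R_{\mathcal I}$. Hence the closures of the sets $\mathcal R_{\mathcal I}$ cover $\mathbb R^{n+m}$.

Each nonempty closure is a polyhedron, being the projection of the set in (i) with weak inequalities. Let $\mathcal E$ be a finite union of hyperplanes containing the boundaries of these polyhedra. A convex set that avoids $\mathcal E$ lies in the interior of one of them. By convexity, that interior is contained in the corresponding $\mathcal R_{\mathcal I}$. □

Because $v$ is an equilibrium, (ii) also holds within $\ker M(1)$ if only equilibrium set-points are of interest.

## 3. Piecewise affine solution to the infinite horizon problem

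In this section $\mathcal I$ is regular, and $\Theta$ is a polytope of pairs $\theta=(x,r)$ with $r\in\mathcal R_{\mathcal I}$ and $V(x,r)<\infty$. We work with the shifted problem (6). By Lemma 2, $\xi$, $\tilde d$ and the stage cost depend affinely on $\theta$.

### 3.1. Fundamentals

Write $\|z\|_2$ for the $\ell^2$ norm, and let

$$\|z\|=\|z\|_2+\sum_k|s_k(z)|_1.$$

At each vertex $\theta^l$ of $\Theta$, fix a multiplier $\mu^l>0$ and a feasible trajectory $a^l$ of finite cost. By (2), $\|a^l\|<\infty$.

If $\theta=\sum_l\alpha_l\theta^l$ is a convex combination, then $a(\theta)=\sum_l\alpha_la^l$ is feasible for $\theta$, and $\sum_l\alpha_l\mu^l$ is a valid multiplier. We always use such multipliers. Their entries lie in a fixed interval $[\underline\mu,\overline\mu]$ with $\underline\mu>0$.

The next proof adapts the argument of Gale, Klee, and Rockafellar (1968) for convex functions on polytopes.

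**Lemma 3.** *Problem (6) has a unique minimizer $z^*(\theta)$ for every $\theta\in\Theta$. The numbers $\tau_k\triangleq\sup_{\theta\in\Theta}|z_k^*(\theta)|$ are finite and tend to zero.*

**Proof.** By (2), a minimizing sequence is bounded in $\ell^2$, so a subsequence converges at every time $k$. The limit is feasible, and it is optimal by Fatou's lemma. If $y$ is feasible with finite cost, the derivative of $J_\theta$ at $z^*$ towards $y$ is nonnegative. Thus (2) gives

$$J_\theta(y)-W(\theta)\ge\|y-z^*\|_2^2/(2c_0),\tag{9}$$

which proves uniqueness.

Let $\theta_j\to\theta$ in $\Theta$. Near $\theta$ the polytope coincides with a cone, so $\theta_j=(1-t_j)\theta+t_j\hat\theta_j$ with $\hat\theta_j\in\Theta$ and $0\le t_j\to0$. The trajectory

$$y^j=(1-t_j)z^*(\theta)+t_ja(\hat\theta_j)$$

is feasible for $\theta_j$. Moreover, $\|y^j-z^*(\theta)\|\to0$ and $J_{\theta_j}(y^j)\to W(\theta)$.

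On the other hand, $W(\theta_j)\ge(1-t_j)J_\theta(z^*(\theta_j))$. The minimizers $z^*(\theta_j)$ are bounded in $\ell^2$, and their pointwise limit points are feasible for $\theta$. Fatou's lemma gives $\liminf W(\theta_j)\ge W(\theta)$. Now (9) yields $\|y^j-z^*(\theta_j)\|_2\to0$.

Hence $z^*$ is continuous from $\Theta$ to $\ell^2$. Its image is compact, and so it is bounded and has uniformly small tails. □

The next lemma allows us to change the slack at one instant only. The correction extends into the past as well as the future, which is why no minimum phase assumption is needed.

**Lemma 4.** *There are $c>0$, $\rho\in(0,1)$ and real matrices $\Gamma_k$, $k\in\mathbb Z$, with $|\Gamma_k|\le c\rho^{|k|}$ and the following property. For each $s$ in the range of $D_{\mathcal I}$, the sequence $(\Gamma_ks)_{k\in\mathbb Z}$ obeys the dynamics, has slack $s$ at time $0$, and has zero slack at all other times.*

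**Proof.** Let the columns of $E$ be a real basis of $\ker D_{\mathcal I}$, and let $G(\zeta)=M(\zeta)E$. By (8), the rational right inverse

$$G^+(\zeta)=G(1/\zeta)'\,[G(\zeta)G(1/\zeta)']^{-1}$$

has no pole on the unit circle. With $D_{\mathcal I}^\dagger$ the pseudoinverse, set

$$\Gamma(\zeta)=-[I-EG^+(\zeta)M(\zeta)]D_{\mathcal I}^\dagger.$$

Then $M(\zeta)\Gamma(\zeta)=0$ and $-D_{\mathcal I}\Gamma(\zeta)s=s$. Expand $\Gamma(\zeta)=\sum_k\Gamma_k\zeta^{-k}$ in an annulus around the unit circle. The coefficients decay geometrically in both directions. Comparing coefficients in the two identities gives the claim. □

### 3.2. Finite identification of the active constraints

Strict complementarity is the classical reason why active constraints are identified after finitely many iterations of an algorithm (Burke & Moré, 1988). Here it puts an $\ell^1$ price on the slack. As in $\ell^1$-optimal control (Dahleh & Pearson, 1987), a late action has an exponentially small effect at time zero and is not worth that price.

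The difficulty is that even this small effect must be repaired without violating any constraint. No constraint qualification is available for the trajectory problem, and the repair must be uniform over $\Theta$. We reduce it to one finite linear system, and use the following form of the theorem of Hoffman (1952). For every matrix $C$ there is a constant $c_C$ such that each consistent system $Cv\le f$ has a solution with $|v|\le c_C|f|$.

**Theorem 1.** *Let $\mathcal I$ be regular, and let $\Theta$ be a polytope on which $r\in\mathcal R_{\mathcal I}$ and $V(x,r)<\infty$. There is an integer $N\ge1$ such that, for all $\theta\in\Theta$ and $k\ge N$, the constraints active at $z_k^*(\theta)$ are exactly those in $\mathcal I$.*

**Proof.** For $i\notin\mathcal I$, the entry $\tilde d_i$ is bounded away from zero on $\Theta$. Writing $D^i$ for row $i$ of $D$, Lemma 3 gives $N_0\ge1$ with

$$D^iz_k^*(\theta)\le\tilde d_i/2\qquad(i\notin\mathcal I,\ k\ge N_0,\ \theta\in\Theta).\tag{10}$$

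Suppose the theorem is false. Then there are $\theta_j\in\Theta$ and $k_j\to\infty$, $k_j\ge N_0$, such that $z^j=z^*(\theta_j)$ has nonzero slack at time $k_j$. Write $s_k^j=s_k(z^j)$.

*Step 1: a limiting pattern.* Let

$$S_j=\{(k,i):k\ge N_0,\ i\in\mathcal I,\ s_{k,i}^j>0\}.$$

After passing to a diagonal subsequence, the indicator functions of $S_j$ converge pointwise to that of a set $S$. We may also assume that the set $\mathcal A$ of pairs $(k,i)$ with $k<N_0$ and constraint $i$ active at $z^j_k$ does not depend on $j$.

Let $N_j$ be the smaller of $k_j$ and the first time, if any, at which $S_j$ and $S$ differ. Then $N_j\to\infty$, the two sets agree before time $N_j$, and

$$0<\sigma_j\triangleq\sum_{k\ge N_j}|s_k^j|_1<\infty.$$

*Step 2: removing the late slack.* For $k\ge0$, let

$$w_k^j=\sum_{h\ge N_j}\Gamma_{k-h}s_h^j.$$

This is a summable trajectory. Its slack is zero before $N_j$ and equals $s_k^j$ from $N_j$ on. Lemma 3 implies that $\sum_{k\ge0}\rho^{|k-h|}\tau_k\to0$ as $h\to\infty$. With the bound of Lemma 4, we obtain

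$$\max_{k\le N_0}|w_k^j|=o(\sigma_j),\qquad\sum_{k\ge0}|z_k^j|\,|w_k^j|=o(\sigma_j).\tag{11}$$

*Step 3: a finite-dimensional repair.* Let $\mathcal Y$ be the linear space of square summable trajectories on $k\ge N_0$ whose slack is nonzero at only finitely many pairs $(k,i)$, all in $S$. Their states at time $N_0$ form a subspace of $\mathbb R^n$. Choose a finite-dimensional subspace $\mathcal Y_0\subseteq\mathcal Y$ that realizes all these states. The slacks of the elements of $\mathcal Y_0$ are supported in one finite set $S^\circ\subseteq S$.

Take as unknowns the vectors $e_0,\dots,e_{N_0-1}$, numbers $\alpha_l\ge0$, and $y\in\mathcal Y_0$. Put

$$e_k=\sum_l\alpha_la_k^l+y_k\qquad(k\ge N_0).$$

Require that

$$\begin{aligned}&e\text{ obeys the dynamics from time }0\text{ to time }N_0,\\&e\text{ and }w^j\text{ have the same initial state},\\&D^ie_k\le D^iw_k^j\quad\text{for }(k,i)\in\mathcal A.\end{aligned}\tag{12}$$

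This is a finite linear system. Its matrix does not depend on $j$, and its right-hand side is $o(\sigma_j)$ by (11).

To see that it is consistent, consider $a(\theta_j)+w^j-z^j$. This trajectory satisfies (12), because $a(\theta_j)$ is feasible and starts at the same state as $z^j$. The slack of $w^j-z^j$ equals $-s_k^j$ before $N_j$ and vanishes from $N_j$ on. By Step 1, the restriction of $w^j-z^j$ to $k\ge N_0$ therefore belongs to $\mathcal Y$. Replacing it by an element of $\mathcal Y_0$ with the same state at time $N_0$ gives a solution of the required form.

By Hoffman's theorem there is a solution whose unknowns are $o(\sigma_j)$. The trajectories $a^l$ and a basis of $\mathcal Y_0$ have finite norm, so the resulting trajectory $e^j$ satisfies

$$\|e^j\|=o(\sigma_j).\tag{13}$$

*Step 4: descent.* Fix $j$ so large that all times occurring in $S^\circ$ precede $N_j$. Then $S^\circ\subseteq S_j$. The trajectory $z^j+t(e^j-w^j)$ has the correct initial state, and it is feasible for all small $t>0$:

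- For $k<N_0$, the active constraints are preserved by (12). The inactive ones are finite in number.
- For $k\ge N_0$ and $i\notin\mathcal I$, we use (10) and the boundedness of $e^j-w^j$.
- For $k\ge N_0$, the slack is $[s_k^j-t\,s_k(w^j)]+t\sum_l\alpha_ls_k(a^l)+t\,s_k(y)$. The first two terms are nonnegative for $t\le1$. The third is supported in the finite set $S^\circ$, where the first equals $s_{k,i}^j>0$.

The cost along this line is a quadratic polynomial in $t$. By (11) and (13), its derivative at $t=0$ is

$$\sum_k(z_k^j)'H(e_k^j-w_k^j)+\sum_k\mu's_k(e^j)-\sum_{k\ge N_j}\mu's_k^j\ \le\ o(\sigma_j)-\underline\mu\,\sigma_j.$$

This is negative for large $j$, contradicting the optimality of $z^j$. □

### 3.3. Continuity and convexity properties

Let $\mathcal V$ be the subspace of initial states of square summable trajectories with zero slack at all times. For $\xi\in\mathcal V$, minimize $\frac12\sum_kz_k'Hz_k$ over such trajectories starting at $\xi$. By (2) and the projection theorem, the minimizer is unique and linear in $\xi$. Its cost is $\frac12\xi'P\xi$ for some $P\succeq0$, and its first input is $K\xi$ for some matrix $K$. By the principle of optimality, $u_k=Kx_k$ along the whole minimizer.

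Consider the finite problem

$$\begin{aligned}\min_{u_0,\dots,u_{N-1}}\ &\sum_{k<N}\Big[\tfrac12z_k'Hz_k+\mu's_k(z)\Big]+\tfrac12x_N'Px_N\\ \text{s.t. }\ &x_0=\xi,\quad x_N\in\mathcal V,\\ &x_{k+1}=Ax_k+Bu_k,\quad Dz_k\le\tilde d\qquad(k<N).\end{aligned}\tag{14}$$

This is the terminal construction of Rao and Rawlings (1999), applied to the rotated cost.

We use Theorem 4 of Bemporad et al. (2002) in the following form. Suppose a quadratic program has a fixed positive definite Hessian and a fixed constraint matrix, and its linear term and right-hand side are affine in a parameter. Then its minimizer is continuous and piecewise affine on any polytope of feasible parameters.

**Theorem 2.** *Let $\mathcal I$ be regular, let $\Theta$ be a polytope on which $r\in\mathcal R_{\mathcal I}$ and $V(x,r)<\infty$, and let $N$ be as in Theorem 1. Then the solution of (14), continued by $u_k=Kx_k$, is the infinite horizon minimizer for every $\theta\in\Theta$. The optimal feedback for (4) is continuous on $\Theta$ and has the form*

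$$\kappa(x,r)=F^ix+G^ir+g^i\qquad\text{if }(x,r)\in\Theta_i,\tag{15}$$

*for a finite polyhedral partition $\{\Theta_i\}$ of $\Theta$. The value function $V$ is continuous and piecewise quadratic on $\Theta$, and convex in $x$.*

**Proof.** By Theorem 1, $z^*$ has zero slack from time $N$ on, so its first $N$ inputs are feasible for (14). Let $\hat z$ be the solution of (14) continued by $K$. The definition of $P$ gives $J_\theta(\hat z)\le J_\theta(z^*)$.

Both trajectories satisfy all constraints before time $N$ and have zero slack from time $N$ on. Along $z^*$ the remaining constraints are inactive for $k\ge N$, with a uniform margin because $z_k^*\to0$. Hence $z^*+t(\hat z-z^*)$ is feasible for (6) when $t>0$ is small. By convexity it is optimal, and uniqueness gives $\hat z=z^*$.

After the states are eliminated, (14) has a fixed positive definite Hessian, since $R\succ0$. Its linear term and right-hand side are affine in $\theta$ by Lemma 2. The quoted theorem gives (15), with $\kappa=\bar u+u_0^*$, and shows that $W$ is continuous and piecewise quadratic. The same holds for $V$ by (7), since $\lambda$ and $\xi$ are affine. Convexity in $x$ follows from the convexity of (6). □

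If $\mathcal I=\emptyset$, then $\mathcal V=\mathbb R^n$ and $K$ is the unconstrained LQR gain, and we recover the infinite horizon result of Bemporad et al. If the active constraints just hold all inputs of a stable plant at their bounds, then $K=0$ and $P$ solves a Lyapunov equation. The two usual terminal choices of predictive control are thus special cases of (14).

## 4. Generic plants and set-points

We now assume $d>0$, so that the origin is interior to $Z$. A state is *steerable* if some feasible trajectory of (1) starting from it tends to the origin. This section uses the original, unshifted variables.

**Lemma 5.** *If $d>0$ and $x$ is steerable, then $V(x,r)<\infty$ for every $r$.*

**Proof.** After finitely many feasible steps we may assume that the state is a point $x^\circ$ as small as we wish. Under a fixed stabilizing linear feedback, let $a$ and $e$ be the trajectories from $x^\circ$ and $\bar x$. There are $c>0$ and $\rho\in(0,1)$ with $|a_k|\le c\rho^k|x^\circ|$ and $|e_k|\le c\rho^k|\bar x|$.

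The trajectory $\bar z-e_k$ starts at the zero state, so its delayed copies, padded with zeros, are also trajectories. For $\beta\in(\rho,1)$, it follows that

$$z_k=a_k+(1-\beta)\sum_{i=0}^k\beta^{k-i}(\bar z-e_i)$$

is a trajectory from $x^\circ$. We can write $z_k=(1-\beta^{k+1})\bar z+\beta^{k+1}v_k$, where

$$v_k=\beta^{-k-1}a_k-(1-\beta)\sum_{i=0}^k\beta^{-i-1}e_i,\qquad |v_k|\le\frac{c|x^\circ|}{\beta}+\frac{c(1-\beta)|\bar x|}{\beta-\rho}.$$

For $\beta$ close to $1$ and $x^\circ$ small, every $v_k$ lies in $Z$. Then $z$ is feasible by convexity. It tends to $\bar z$ geometrically, so its cost is finite. □

**Theorem 3.** *Let $d>0$, and assume one of the following:*

*(a) $(A,B)$ lies outside a certain set of Lebesgue measure zero, which depends only on $(D,d)$;*

*(b) only the inputs are constrained, and $A$ has no eigenvalue on the unit circle.*

*Let $X_0$ be a polytope of steerable states. Let $\mathcal R$ be a polytope of set-points disjoint from the finite union of hyperplanes $\mathcal E$ of Lemma 2. Then the conclusions of Theorems 1 and 2 hold on $X_0\times\mathcal R$.*

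**Proof.** By Lemmas 2 and 5, it suffices to show that the active set $\mathcal I$ of every feasible equilibrium is regular. In case (b), $\ker D_{\mathcal I}$ contains all vectors $(x,0)$, and $A-\zeta I$ is invertible on the unit circle. This gives (8).

For (a), we exclude a null set for each of the finitely many nonempty sets $\mathcal I$.

Suppose first that $\dim\ker D_{\mathcal I}<n$. An equilibrium with active set $\mathcal I$ is nonzero because $d>0$. It lies in the subspace $\{z:D_{\mathcal I}z\in\mathbb Rd_{\mathcal I}\}$, which has dimension at most $n$. For almost every $(A,B)$, the matrix $M(1)$ is injective on this subspace, so no such equilibrium exists.

Otherwise, let $E$ have $n$ independent columns in $\ker D_{\mathcal I}$, and let $E_x$ consist of its first $n$ rows. Then $M(\zeta)E=Y-\zeta E_x$, where $Y=[A\ B]E$. If $Y$ is invertible, $\det(Y-\zeta E_x)$ has finitely many roots. Replacing $Y$ by $tY$, $t>0$, multiplies them by $t$. The closed set of matrices $Y$ with a root on the unit circle thus meets almost every ray in a finite set, and is null. The map $(A,B)\mapsto Y$ is linear and onto, so the preimage of this set is null too. Outside it, (8) holds. □

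## 5. Stable plants with input bounds

In this section the only constraints are $u_i^-\le u_i\le u_i^+$, where $u_i^-<u_i^+$ and infinite bounds are allowed. All eigenvalues of $A$ lie in the open unit disk, $Q\succ0$, and $R=\varepsilon^{-1}I$. Any diagonal $R$ takes this form after scaling the inputs. Let $b_i$ be the columns of $B$, and let $P_0=A'P_0A+Q$. Every active set is regular, as in Theorem 3(b).

Fix $r$, possibly degenerate, and regard $W$ in (6) as a function of $\xi$. A unique minimizer exists by the first paragraph of the proof of Lemma 3. The zero input gives $0\le W(\xi)\le\frac12\xi'P_0\xi$.

For a fixed input sequence, the cost is $\frac12\xi'P_0\xi$ plus an affine function of $\xi$. Hence $W-\frac12\xi'P_0\xi$ is concave. Also, $W-\frac12\xi'Q\xi$ is convex. Thus $W$ is continuously differentiable and strongly convex, and $p=\nabla W$ is a homeomorphism of $\mathbb R^n$ with $p(0)=0$.

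Let $\hat u(\pi)$ minimize the input part of the stage cost in (6), plus $\pi'Bu$, over the shifted box. By the Bellman equation, an input $u$ is optimal at $\xi$ if and only if the first equation below holds. The second then follows by the envelope theorem:

$$u=\hat u\big(p(A\xi+Bu)\big),\qquad p(\xi)=Q\xi+A'p(A\xi+Bu).\tag{16}$$

Each component of $\hat u$ is of one of three kinds.

1. If $\bar u_i$ is not at a bound, let $\varepsilon\delta_i$ be its distance to the nearest bound. For $|b_i'\pi|<\delta_i$, we have $\hat u_i=-\varepsilon b_i'\pi$ and the bounds are inactive.
2. If $\bar u_i$ is at a bound with multiplier $\delta_i>0$, then $\hat u_i=0$ for $|b_i'\pi|<\delta_i$.
3. If $\bar u_i$ is at a bound with zero multiplier, then near $\pi=0$ the component $\hat u_i$ equals $\varepsilon\max(0,-b_i'\pi)$ or $\varepsilon\min(0,-b_i'\pi)$.

The multipliers are unique here, and the third kind occurs exactly when $r$ is degenerate.

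### 5.1. Length of the horizon

**Proposition 1.** *In the setting of this section, let $r$ be nondegenerate and $\gamma=\lambda_{\min}(P_0^{-1}Q)$. Problem (14) is exact at $\xi$ for every $N\ge1$ such that*

$$(1-\gamma)^N\,\xi'P_0\xi\ \max_i\frac{b_i'P_0b_i}{\delta_i^2}<1.$$

**Proof.** Along the optimal trajectory,

$$W(x_{k+1})\le W(x_k)-\tfrac12x_k'Qx_k\le(1-\gamma)W(x_k).$$

The concavity noted above gives

$$0\le W\big(x-P_0^{-1}p(x)\big)\le W(x)-\tfrac12p(x)'P_0^{-1}p(x).$$

By the Cauchy–Schwarz inequality, for $k\ge N$,

$$|b_i'p(x_{k+1})|^2\le b_i'P_0b_i\,(1-\gamma)^{k+1}\,\xi'P_0\xi<\delta_i^2.$$

By (16), the active set equals $\mathcal I$ for $k\ge N$, and the proof of Theorem 2 applies. □

The horizon therefore grows only logarithmically with the initial error and the inverse margins $1/\delta_i$.

### 5.2. Degeneracy

**Theorem 4.** *In the setting of this section, let $A$ be invertible, and assume that*

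$$\text{the vectors }(A')^jP_0b_i\quad(j\ge0,\ 1\le i\le m)\text{ are pairwise linearly independent.}\tag{17}$$

*For all $\varepsilon>0$ outside a countable set that depends only on $(A,B,Q)$, the following holds for every $r$. The function $V(\cdot,r)$ is piecewise quadratic on some neighborhood of $\bar x$ if and only if $r$ is nondegenerate.*

Suppose $n\ge2$ and no positive power of the invertible matrix $A$ is a multiple of $I$. Then each of the countably many dependences excluded by (17) is a proper algebraic condition on $B$, so (17) holds for almost every $B$.

**Proof.** Sufficiency is Theorem 2. We prove necessity in four steps.

*Step 1: an identity between inverse maps.* Define

$$q(\xi)=(A')^{-1}\big(p(\xi)-Q\xi\big),\qquad\phi(\pi)=B\hat u(\pi).$$

If $u$ is optimal at $\xi$, then (16) shows that $\pi=q(\xi)$ equals $p(A\xi+Bu)$, and that $A\xi=p^{-1}(\pi)-\phi(\pi)$. Conversely, given $\pi$, define $\xi$ by this last equation. Then $\hat u(\pi)$ satisfies the first equation in (16), so $q(\xi)=\pi$. Hence $q$ is a homeomorphism, the closed-loop map is $p^{-1}\circ q$, and

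$$\phi=p^{-1}-Aq^{-1}.\tag{18}$$

*Step 2: the exceptional weights.* Let $\omega=(F_0,F_1,\dots)$ be an eventually periodic sequence of subsets of $\{1,\dots,m\}$. There are countably many such sequences. Let $\xi'P_\omega(\varepsilon)\xi$ be the minimum of $\sum_k(x_k'Qx_k+\varepsilon^{-1}|u_k|^2)$ from $x_0=\xi$, when at time $k$ the inputs in $F_k$ are unconstrained and the others are zero.

Write $(Q^{1/2}x_k)_k=O\xi+T_\omega u$. The operators $O$ and $T_\omega$ are bounded into $\ell^2$, since $A$ is stable. Least squares gives

$$P_\omega(\varepsilon)=O^*(I+\varepsilon T_\omega T_\omega^*)^{-1}O.$$

This is real analytic on a neighborhood of $[0,\infty)$, and $P_\omega(0)=P_0$. If $B_F$ denotes the columns indexed by $F$ and $\omega^+$ is the shifted sequence, dynamic programming gives

$$P_\omega=Q+A'\big(P_{\omega^+}^{-1}+\varepsilon B_{F_0}B_{F_0}'\big)^{-1}A.\tag{19}$$

In particular $P_\omega\succ Q$. Hence

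$$\Lambda_\omega\triangleq A(P_\omega-Q)^{-1}P_\omega$$

is invertible and analytic on $[0,\infty)$, with $\Lambda_\omega(0)=P_0^{-1}(A')^{-1}P_0$.

A *word of degree* $j\ge0$ is a product of $j$ matrices $\Lambda_\omega$, possibly with different $\omega$. A word of degree $-j$ is a product of $j$ of their inverses. At $\varepsilon=0$, every word of degree $j\in\mathbb Z$ equals $P_0^{-1}(A')^{-j}P_0$. By (17), the following statement holds at $\varepsilon=0$:

$$\Pi b_i\text{ and }\tilde\Pi b_l\text{ are linearly independent whenever the words }\Pi,\tilde\Pi\text{ have different degrees.}\tag{20}$$

For each of the countably many choices of $\Pi,\tilde\Pi,i,l$, some $2\times2$ minor is thus a nonzero analytic function of $\varepsilon$. So (20) holds for all $\varepsilon$ outside a countable set. Fix such an $\varepsilon$.

*Step 3: the possible Hessians.* Suppose $r$ is degenerate and $W$ is piecewise quadratic near $0$. Near $0$, the maps $p,q,p^{-1},q^{-1},\phi$ are then continuous and linear on each of finitely many polyhedral cones. Replace them by their positively homogeneous extensions. The definition of $q$, the inverse relations and (18) remain valid.

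Let $\mathcal H$ be the finite set of matrices of $p$ on its full-dimensional cones. Each $X\in\mathcal H$ is symmetric, with $Q\preceq X\preceq P_0$. On an open set where $p$ has matrix $X$, the map $q$ has the invertible matrix $(A')^{-1}(X-Q)$. On some open subset of its image, $p^{-1}$ has matrix $X_1^{-1}$ with $X_1\in\mathcal H$, and $\phi$ has matrix $-\varepsilon B_FB_F'$ for some $F$. Then (18) gives

$$X=Q+A'\big(X_1^{-1}+\varepsilon B_FB_F'\big)^{-1}A.$$

Select one pair $(X_1,F)$ for each $X$, and iterate. As $\mathcal H$ is finite, this produces an eventually periodic sequence $\omega$. For every $k$, $\xi'X\xi$ is the value of the $k$-step truncation of the problem in Step 2, with a terminal weight between $0$ and $P_0$.

Let $k\to\infty$. Inserting the infinite horizon minimizer, whose state tends to zero, gives $X\preceq P_\omega$. A pointwise limit of truncated minimizers and Fatou's lemma give $X\succeq P_\omega$. Thus every element of $\mathcal H$ is one of the matrices $P_\omega$.

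*Step 4: propagation of creases.* A hyperplane is a *crease* of one of our maps if, near some point of it, the map is linear on each side with two different matrices. Each map has finitely many creases. A crease of a sum is a crease of one of its terms, as one sees at a point that lies on no other hyperplane of their partitions. By (18), a crease of any one of $\phi,p^{-1},q^{-1}$ is therefore a crease of at least one of the other two.

An invertible map of this kind carries each of its creases to a crease of its inverse. Also, $p$ and $q$ have the same creases. Let $\nu$ be normal to a crease of $p^{-1}$, with matrix $X^{-1}$ on one side. Then $X\nu$ is normal to a crease of $p$ and of $q$. Since $q$ has matrix $(A')^{-1}(X-Q)$ on that side, the vector

$$A(X-Q)^{-1}X\nu=\Lambda_\omega\nu$$

is normal to a crease of $q^{-1}$, with $\omega$ given by Step 3. In the same way, a crease normal $\nu$ of $q^{-1}$ yields a crease normal $\Lambda_\omega^{-1}\nu$ of $p^{-1}$, for some $\omega$.

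The $b_i$ are pairwise independent, so the creases of $\phi$ are exactly the hyperplanes $b_i^\perp$ for inputs of the third kind. By degeneracy there is at least one. Let $\nu_0=b_i$ be its normal. It is a crease normal of $p^{-1}$ or of $q^{-1}$.

In the first case we obtain a crease normal $\nu_1=\Lambda_\omega\nu_0$ of $q^{-1}$. By (20), it is parallel to no $b_l$, so it must also be a crease normal of $p^{-1}$. Repeating this gives crease normals $\nu_j=\Pi_jb_i$ of $p^{-1}$, with $\Pi_j$ of degree $j$, for all $j\ge0$. By (20) no two are parallel, which contradicts the finiteness of the set of creases. The second case is identical, with negative degrees. □

Taking $r=0$ shows that, for these plants and weights, the value function of the original regulation problem is piecewise quadratic near the origin only if the origin is interior to the constraints.

It is common to replace an unreachable set-point by the target $\bar z$ in the cost. This makes all multipliers zero. Under the hypotheses of Theorem 4, if a bound is active at $\bar z$, the replacement destroys the piecewise quadratic structure that a nondegenerate set-point would have had.

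## 6. Examples

### 6.1. The double integrator with a position limit

Let

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad R>0.$$

Impose $|u|\le1$, require the position to be at most $1$, and take $r=(\eta,0,0)$ with $\eta>1$. Then $\bar z=(1,0,0)$ and $\mu=\eta-1>0$. On $\ker D_{\mathcal I}$, the matrix $M(\zeta)$ acts as $\left[\begin{smallmatrix}1&0\\1-\zeta&1\end{smallmatrix}\right]$, so $\mathcal I$ is regular.

By Lemma 5 and Theorem 2, the optimal law is piecewise affine on the product of any polytope of steerable states and any compact interval of values $\eta>1$. Here $\mathcal V=\{0\}$, so the optimal trajectories come to rest at the limit within a uniformly bounded number of steps.

### 6.2. A damped oscillator at a degenerate set-point

Let

$$A=\alpha\begin{bmatrix}\cos\vartheta&-\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{bmatrix},\qquad B=b=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=I,\qquad R=\varepsilon^{-1},\tag{21}$$

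with $0<\alpha<1$ and $\vartheta/\pi$ irrational. Impose $u\ge0$, and take $r=(0,0,\eta)$. For $\eta\ne0$ the set-point is nondegenerate, and the law is piecewise affine on every polytope of states.

Now let $\eta=0$. Since $P_0=I/(1-\alpha^2)$, condition (17) holds. We claim that, for $\varepsilon$ outside the countable set of Theorem 4, the *control law itself* is not piecewise affine near the origin.

Suppose it is. By homogeneity, every $x_k$ and $u_k$ is then a piecewise linear function of $x_0$ on the plane. Fix $x_0\ne0$. All $x_k$ are nonzero, because the closed-loop map is a bijection fixing $0$.

If $u_k=0$ for all large $k$, then $W$ touches its upper bound $\frac12x'P_0x$ at these states, so $p(x_k)=P_0x_k$. By (16), $b'x_k\ge0$ for all large $k$, which is impossible under an irrational rotation. Hence $u_k>0$ at two distinct times, and this persists near $x_0$. At each of these times, (16) gives

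$$(A^{-k-1}b)'p(x_0)=(A^{-k-1}b)'\sum_{j=0}^k(A')^jx_j-u_k/\varepsilon.$$

The two vectors $A^{-k-1}b$ are independent, so $p$ is piecewise linear near $x_0$. By homogeneity and compactness of the unit circle, $p$ is piecewise linear on the plane. Then $W$ is piecewise quadratic, contrary to Theorem 4. Nondegeneracy therefore cannot be omitted from Theorem 2.

### 6.3. An undamped oscillator

Take (21) with $\alpha=\varepsilon=1$, $u\ge0$ and $\eta<0$. Then $\bar z=0$, $\lambda=0$ and $\mu=-\eta>0$. The set-point is nondegenerate, but (8) fails at $\zeta=e^{\pm i\vartheta}$.

A trajectory of finite cost tends to zero and satisfies $|x_{k+1}|\ge|x_k|-u_k$. Hence $V(x,r)\ge\mu|x|$.

The vectors $A^{-k-1}b$ are dense in the unit circle. For every $\delta>0$, we can thus write $-x$ as a nonnegative combination of two of them, with coefficient sum at most $(1+\delta)|x|$. The corresponding two input pulses steer $x$ to zero. Scaling them gives $V(tx,r)\le\mu(1+\delta)t|x|+O(t^2)$. Therefore

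$$\lim_{t\downarrow0}V(tx,r)/t=\mu|x|.$$

The directional derivative of a continuous piecewise quadratic function is piecewise linear, and the Euclidean norm is not. So regularity cannot be omitted from Theorem 2 either.

### 6.4. An unstable plant

Let $A=\operatorname{diag}(2,3)$, $B=(1,1)'$, $Q=I$, $R=1$, $u\ge0$ and $r=(0,0,-1)$. Then $\bar z=0$, $\mu=1$, and the active set is regular. For $j\ge1$, the single pulse $u_{j-1}=1$ steers $x^{(j)}=-(2^{-j},3^{-j})'$ to zero at cost less than $2$.

If a trajectory of finite cost has $u_k=0$ for $k\ge N$, then $x_N=0$, and

$$-x_0=\sum_{k<N}u_k\,(2^{-k-1},3^{-k-1})'.$$

For $x_0\ne0$, the ratio of its second coordinate to its first is thus at least $(2/3)^N$. Starting from $x^{(j)}$, this forces $N\ge j$.

So no single horizon works on the compact set $\{0,x^{(1)},x^{(2)},\dots\}$, although $V$ is bounded there. The polytope in Theorem 1 cannot be replaced by an arbitrary compact set. Nor can the horizon be bounded through the optimal cost alone, as it is for an interior target.

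## 7. Conclusions

The infinite horizon constrained regulator has a finite explicit form on polytopes of finite cost whenever the steady state is strictly complementary and its active set is regular. When the origin is interior to the constraints, this covers almost every plant and almost every set-point, whether reachable or not. Neither condition can be dropped. For the stable plants with input bounds and the weights of Theorem 4, strict complementarity exactly characterizes a piecewise quadratic value function.

Two questions remain open. The proof of Theorem 1 uses compactness, and we have a numerical bound on the horizon only in the setting of Proposition 1. We have also not determined which degenerate problems with state constraints admit a finite explicit solution.

## References

Bemporad, A., Morari, M., Dua, V., & Pistikopoulos, E. N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 3–20.

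Burke, J. V., & Moré, J. J. (1988). On the identification of active constraints. *SIAM Journal on Numerical Analysis*, 25, 1197–1211.

Chmielewski, D., & Manousiouthakis, V. (1996). On constrained infinite-time linear quadratic optimal control. *Systems and Control Letters*, 29, 121–130.

Cordiano, F., He, K., & De Schutter, B. (2026). On the value function of infinite-horizon optimal control of piecewise affine systems. arXiv:2608.19530.

Dahleh, M. A., & Pearson, J. B. (1987). $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. *IEEE Transactions on Automatic Control*, 32, 314–322.

Diehl, M., Amrit, R., & Rawlings, J. B. (2011). A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56, 703–707.

Faulwasser, T., & Bonvin, D. (2017). Exact turnpike properties and economic NMPC. *European Journal of Control*, 35, 34–41.

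Gale, D. (1967). On optimal development in a multi-sector economy. *Review of Economic Studies*, 34, 1–18.

Gale, D., Klee, V., & Rockafellar, R. T. (1968). Convex functions on convex polytopes. *Proceedings of the American Mathematical Society*, 19, 867–873.

Grieder, P., Borrelli, F., Torrisi, F., & Morari, M. (2004). Computation of the constrained infinite time linear quadratic regulator. *Automatica*, 40, 701–708.

Grüne, L., & Guglielmi, R. (2018). Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems. *SIAM Journal on Control and Optimization*, 56, 1282–1302.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Mönnigmann, M. (2019). On the structure of the set of active sets in constrained linear quadratic regulation. *Automatica*, 106, 61–69.

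Pannocchia, G., Wright, S. J., & Rawlings, J. B. (2003). Existence and computation of infinite horizon model predictive control with active steady-state input constraints. *IEEE Transactions on Automatic Control*, 48, 1002–1006.

Rao, C. V., & Rawlings, J. B. (1999). Steady states and constraints in model predictive control. *AIChE Journal*, 45, 1266–1278.

Rawlings, J. B., Bonné, D., Jørgensen, J. B., Venkat, A. N., & Jørgensen, S. B. (2008). Unreachable setpoints in model predictive control. *IEEE Transactions on Automatic Control*, 53, 2209–2215.

Scokaert, P. O. M., & Rawlings, J. B. (1998). Constrained linear quadratic regulation. *IEEE Transactions on Automatic Control*, 43, 1163–1169.

Sznaier, M., & Damborg, M. J. (1987). Suboptimal control of linear systems with state and control inequality constraints. *Proceedings of the 26th IEEE Conference on Decision and Control*, 761–762.

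Wu, W., Gao, J., Li, D., & Shi, Y. (2019). Explicit solution for constrained scalar-state stochastic linear-quadratic control with multiplicative noise. *IEEE Transactions on Automatic Control*, 64, 1999–2012.
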